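\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\ii}{\mathrm i}
\newcommand{\rO}{\mathrm O}

\title{On Local Laws for Sample Covariance Matrices:\\
A Short Martingale Proof for General Growth Rates of Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the averaged and entrywise local laws of Jing, Li, Xie, Zhang and Zhou for sample covariance matrices whose dimension and sample size are polynomially related. The samples are revealed one at a time, and the error is controlled by a martingale inequality and a linear recursion. No fluctuation averaging lemma and no information on the shape of the limiting density are needed. One argument therefore covers every aspect ratio and every part of the spectrum.
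\end{abstract}

\tableofcontents

\section{Introduction}

Much of high-dimensional inference rests on precise estimates for the resolvent of a sample covariance matrix. Jing, Li, Xie, Zhang and Zhou \cite{JLXZZ} give such estimates when the ratio of the dimension to the sample size may vanish or diverge, and apply them to spiked eigenvalues. Our purpose is to give a simpler proof of their main theorem, the local laws \cite[Theorem 3.12]{JLXZZ}.

Let $X=(\x_1,\dots,\x_N)=(x_{ij})$ be an $M\times N$ matrix with independent real or complex entries, and let $\Sigma$ be a deterministic $M\times M$ matrix. Put $\phi=M/N$ and
\[
\mathcal W=\Sigma^{1/2}XX^*\Sigma^{1/2},\qquad W=X^*\Sigma X .
\]
We work under the following conditions.
\begin{itemize}
\item[] {\bf Assumption (A1).} $N\to\infty$ and $1\le M\le N^{a}$ for a constant $a$.
\item[] {\bf Assumption (A2).} $\E x_{ij}=0$, $\E|x_{ij}|^2=(MN)^{-1/2}$, and $\E|(MN)^{1/4}x_{ij}|^q\le C_q$ for every $q\in\mathbb N$.
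\item[] {\bf Assumption (A3).} $\Sigma$ is positive definite and $\|\Sigma\|\le\tau^{-1}$ for a constant $\tau>0$.
\end{itemize}
These conditions are implied by \cite[Assumption 3.11]{JLXZZ}. The eigenvalues of $\Sigma$ may be arbitrarily small, and the number of bulk components is not restricted. For $z=E+\ii\eta\in\mathbb C_+$ we study
\[
G(z)=(W-z)^{-1},\qquad \mathcal G(z)=(\mathcal W-z)^{-1},\qquad m_W(z)=N^{-1}\tr G(z).
\]

Local laws are known for $\Sigma=I$ \cite{PY,BEKYY}, for general $\Sigma$ \cite{KY}, for $M\gg N$ \cite{DW}, and for columns with dependent coordinates \cite{FMPW,MM,MYZ}. The usual proof, which \cite{JLXZZ} follows separately for $\phi\gtrsim1$ and $\phi\ll1$, has four parts: square-root behavior of the density, stability of the self-consistent equation, a weak law obtained by bootstrapping, and fluctuation averaging. The first two rely on regularity of the spectrum, and the last is a high-moment expansion. The recent dynamical proofs of anisotropic laws \cite{MM,MYZ} also obtain their averaged laws by fluctuation averaging, for $M\asymp N$ and on regular domains. We proceed differently.

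\begin{itemize}
\item[] {\bf Averaged law.}
We start from the deterministic equivalent of $\mathcal G$, in which each sample is represented by a complex multiple of $\Sigma$, and put the true samples back one by one. Each replacement changes a weighted trace by a martingale difference, a term linear in the current error, and a summable remainder. By the Ward identity, the linear term amplifies the error at most at the rate at which the imaginary part of the spectral parameter shrinks. This gives the optimal bound directly, without a weak law.

The interpolation is not new. Cheng and Montanari \cite{CM} used a martingale of this kind for ridge regression, that is, for negative real $z$. The Gronwall argument is a discrete form of the method of characteristics \cite{Pastur,HL,SW}, which is known to work at cusps \cite{EHR}. Ma, Yu and Zhou \cite{MYZ}, adapting the flow of Henheik and Knowles \cite{HK}, resample whole columns and use the same leading cancellation to prove an anisotropic law. What we add is that the column-by-column recursion closes on the trace itself, at optimal precision and for arbitrary $\Sigma$.

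\item[] {\bf Entrywise law.}
Given the averaged law, it remains to bound one Frobenius norm. We do so by an exact sum rule and a short moment estimate, both of which remain effective near $z=0$. The a priori bound for this step comes from the familiar monotonicity in $\eta$; see \cite{BKY,BK}.
\end{itemize}

Apart from the definition of the Marchenko--Pastur law, we quote only Burkholder's inequality and the standard moment bound for quadratic forms. Section \ref{sec:local} collects these tools and states the theorem, and Section \ref{sec:proof} proves it. The results of \cite{JLXZZ} on rigidity, on the region outside the spectrum and on spiked eigenvalues are not reconsidered here.

\section{Local laws}\label{sec:local}

\subsection{Notation and basic tools}

For $z\in\mathbb C_+$, let $m=m(z)$ be the unique solution in $\mathbb C_+$ of
\begin{equation}\label{mp0}
\frac1m=-z+\phi^{1/2}\int\frac{x}{1+\phi^{-1/2}mx}\,\pi(\mathrm dx),
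\end{equation}
where $\pi$ is the empirical spectral distribution of $\Sigma$. This is the function $m_1$ of \cite{JLXZZ}. It is classical that $m$ is the Stieltjes transform of a probability measure $\rho$ supported in $[0,\phi^{-1/2}(1+\phi^{1/2})^2\|\Sigma\|]$; see \cite{BS}.

In the lemmas and proofs below we replace $X$ by $\phi^{1/4}X$ and $\Sigma$ by $\phi^{-1/2}\Sigma$. This changes none of $W$, $\mathcal W$ and $m$. After the replacement, $\|\Sigma\|\le\tau^{-1}N^{1/2}$ and
\begin{equation}\label{mp}
\E\x_j\x_j^*=\frac1NI,\qquad \frac1m=-z+\frac1N\tr\Sigma(I+m\Sigma)^{-1}.
\end{equation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\im A=(A-A^*)/2\ii$. Scalars are identified with multiples of $I$. The symbol $\E_j$ denotes expectation over $\x_j$ alone. Throughout, $N$ is sufficiently large.

\begin{definition}[Stochastic domination]
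An event holds with high probability if, for every fixed $\xi>0$, it fails with probability at most $N^{-\xi}$ for large $N$. We write $U\prec V$, or $U=\rO_\prec(V)$, if $|U|\le N^\epsilon V$ with high probability for every fixed $\epsilon>0$. Such a bound is uniform in a parameter if the threshold for $N$ does not depend on that parameter.
\end{definition}

All our bounds are uniform in the indices. By a union bound, polynomially many of them may be added or assumed simultaneously.

\begin{lemma}[Concentration inequalities]\label{lem:conc}
Let $q\ge2$.
\begin{itemize}
\item[(i)] If the matrix $A$ is independent of $\x_j$, then
\[
\E_j|\x_j^*A\x_j-N^{-1}\tr A|^q\le C_q'(\|A\|_F/N)^q .
\]
In particular, $\x_j^*A\x_j-N^{-1}\tr A\prec\|A\|_F/N$ and $\|A\x_j\|\prec N^{-1/2}\|A\|_F$. In the last bound $A$ may be rectangular.
\item[(ii)] Complex martingale differences $D_k$ satisfy
$\|\sum_kD_k\|_{L^q}^2\le C_q'\sum_k\|D_k\|_{L^q}^2$.
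\end{itemize}
\end{lemma}
\begin{proof}
The moment bound in (i) is \cite[Lemma B.26]{BS}. Its two consequences follow from Markov's inequality, applied with $A$ and with $A^*A$. Part (ii) is Burkholder's inequality \cite[Lemma 2.12]{BS} followed by Minkowski's inequality.
\end{proof}

\begin{lemma}[Resolvent]\label{lem:ward}
Let $Q=(H-\ii V)^{-1}$, where $H$ and $V$ are Hermitian and $V\ge v>0$. Then $\im Q=QVQ^*=Q^*VQ$, and for $0\le A\le V$,
\begin{gather}
\max\{\|Q\|,\ \|QA^{1/2}\|^2,\ \|A^{1/2}Q\|^2\}\le 1/v,\label{ward1}\\
\|QAQ\|_1\le\im\tr Q,\qquad \max\{\|Q\|_F^2,\ \|QAQ\|_F^2\}\le v^{-1}\im\tr Q.\label{ward2}
\end{gather}
Moreover, for every vector $\x$,
\begin{equation}\label{sm}
(Q^{-1}+\x\x^*)^{-1}=Q-\frac{Q\x\x^*Q}{1+\x^*Q\x}.
\end{equation}
\end{lemma}
\begin{proof}
The formula for $\im Q$ (the Ward identity) and \eqref{sm} (the Sherman--Morrison formula) are checked by multiplication. The former gives $v\|Q\|^2\le\|\im Q\|\le\|Q\|$ and $v\|Q\|_F^2\le\im\tr Q$. It also shows that $QAQ^*$ and $Q^*AQ$ are at most $\im Q$. Hence $QA^{1/2}$ and $A^{1/2}Q$ have squared operator norm at most $1/v$ and squared Frobenius norm at most $\im\tr Q$. Their product is $QAQ$.
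\end{proof}

\subsection{Main result}

For a constant $L>0$, set
\[
\mathbf S_L=\{z=E+\ii\eta:\ |E|\le N^L,\ N^{-L}\le\eta\le N^L\},\qquad
\Lambda(z)=\max_{i,j}|G_{ij}(z)-\delta_{ij}m(z)|.
\]

\begin{theorem}[Local laws]\label{thm}
Under Assumptions (A1)--(A3), for every fixed $L$ and uniformly in $z\in\mathbf S_L$,
\begin{gather}
|m_W(z)-m(z)|\prec\frac1{N\eta},\label{avg}\\
\Lambda(z)\prec\sqrt{\frac{\im m(z)}{N\eta}}+\frac1{N\eta}.\label{ent}
\end{gather}
\end{theorem}

\begin{remark}
Theorem 3.12 of \cite{JLXZZ} asserts these two bounds on the domain
\[
\mathbf D=\{z:\ \operatorname{dist}(E,\partial\operatorname{supp}\rho)\le c,\ \ \min\{M,N\}^{-1+c}\le\eta\le c^{-1}(1+\phi^{-1/2})\},
\]
where $0<c<1$. Since $\mathbf D\subset\mathbf S_L$ for large $L$, Theorem \ref{thm} contains that result. This includes the cases in which $\mathbf D$ meets a hard edge, a small gap, or a component created by a spike.
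\end{remark}

\begin{remark}
Assumption (A2) enters only through the independence of the columns, their second moments \eqref{mp}, and Lemma \ref{lem:conc}(i). The theorem holds for any columns with these three properties.
\end{remark}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Fix $\delta\in(0,1/5)$ and put $B=N^\delta$. As $\delta$ is arbitrary, it suffices to prove \eqref{avg} and \eqref{ent} with an additional factor $B^4$ on the right.

\subsection{Revealing the samples}

Since $\Sigma^{1/2}\mathcal G\Sigma^{1/2}=(XX^*-z\Sigma^{-1})^{-1}$, we regard $z\Sigma^{-1}$ as a matrix-valued spectral parameter. The key estimate holds for any such parameter.

\begin{proposition}\label{prop}
Let $Z$ be a deterministic $M\times M$ matrix with $\im Z\ge v>0$. Suppose that $g\in\mathbb C_+$ satisfies
\begin{equation}\label{dyson}
g=\frac1N\tr\Pi,\qquad\text{where}\quad \Pi=(b-Z)^{-1},\quad b=\frac1{1+g},
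\end{equation}
and that $Nv\im g\ge B^2$. Then $R=(XX^*-Z)^{-1}$ satisfies
\[
\tr A(R-\Pi)\prec B,
\]
uniformly in $Z$, $v$, $g$ and in deterministic $A$ with $0\le A\le\im Z$.
\end{proposition}

\begin{proof}
Define
\[
R_k=\Big(\sum_{j\le k}\x_j\x_j^*+\Big(1-\frac kN\Big)b-Z\Big)^{-1},\qquad
Q_k=\big(R_k^{-1}-\x_k\x_k^*\big)^{-1}.
\]
Then $R_0=\Pi$ and $R_N=R$, and $Q_k$ depends only on $\x_1,\dots,\x_{k-1}$. Since $\im b=-|b|^2\im g$, Lemma \ref{lem:ward} applies to both $R_k$ and $Q_k$, with
\[
V_k=\im Z+\Big(1-\frac kN\Big)|b|^2\im g,\qquad v_k=v+\Big(1-\frac kN\Big)|b|^2\im g.
\]
The relative size of the $k$th step is
\[
h_k=\frac{v_{k-1}}{v_k}-1=\frac{|b|^2\im g}{Nv_k}.
\]
From $|b|\im g\le1$ and $Nv\im g\ge B^2$ we get $|b|^2\im g/N\le v/B^2$, and therefore
\begin{equation}\label{h}
h_k\le\frac1{B^2+N-k},\qquad \sum_{k=1}^Nh_k\le1+\log N,\qquad
\Big(\frac{B|b|}{Nv_k}\Big)^2=\frac{B^2h_k}{Nv_k\im g}\le h_k.
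\end{equation}
Let $u_k=|\tr R_k-Ng|$, and let $\chi_k$ be the indicator of the event $v_{k-1}u_{k-1}\le B$. Note that $u_0=0$, and that $\chi_k$ depends only on $\x_1,\dots,\x_{k-1}$.

\medskip\noindent{\bf Step 1. One replacement.}
Let $0\le A\le V_k$ be deterministic, write $Q=Q_k$, and work on the event $\chi_k=1$. There $\im\tr R_{k-1}\le2N\im g$. The resolvent identity gives
\begin{equation}\label{res}
Q-R_{k-1}=\frac bNQR_{k-1}=\frac bNQ^2-\frac{b^2}{N^2}QR_{k-1}Q.
\end{equation}
By \eqref{ward1} and \eqref{h}, $|b|\|Q\|/N\le1$. Hence $\|Q\|_F\le2\|R_{k-1}\|_F$, and by \eqref{ward2},
\[
|\tr Q-\tr R_{k-1}|\le\frac{2|b|}N\|R_{k-1}\|_F^2\le\frac{4|b|\im g}{v_k}\le\frac4{v_k}.
\]
Thus $d_k=N^{-1}\tr Q-g$ satisfies
\begin{equation}\label{d}
N|d_k|\le u_{k-1}+\frac4{v_k}\le\frac{2B}{v_k},\qquad\text{and so}\qquad
|d_k|\le\im g,\quad |bd_k|\le2h_k^{1/2}.
\end{equation}
In particular $\im\tr Q\le2N\im g$. Put
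\[
p_k=\frac1N\tr QAQ,\qquad \zeta_k=\x_k^*Q\x_k-\frac1N\tr Q,\qquad \xi_k=\x_k^*QAQ\x_k-p_k.
\]
Then $\E_k\zeta_k=\E_k\xi_k=0$. By \eqref{ward2} and Lemma \ref{lem:conc}(i), for each fixed $q\ge2$,
\begin{equation}\label{sizes}
|p_k|\le2\im g,\qquad |bp_k|\le2,\qquad \E_k|b\zeta_k|^q+\E_k|b\xi_k|^q=\rO(h_k^{q/2}).
\end{equation}
We now compare $R_{k-1}$ and $R_k$ with $Q$. Since $|\tr AQR_{k-1}Q|\le\|QAQ\|_1/v_k\le2N\im g/v_k$, identities \eqref{res} and \eqref{sm} give
\[
\tr A(Q-R_{k-1})=bp_k+\rO(h_k),\qquad
\tr A(Q-R_k)=\frac{bp_k+b\xi_k}{1+bd_k+b\zeta_k}.
\]
Each of $bd_k$, $b\zeta_k$, $b\xi_k$ is $\rO_\prec(h_k^{1/2})$, and $h_k^{1/2}\le B^{-1}$. Expanding the fraction and subtracting, we obtain
\begin{equation}\label{step}
\tr A(R_k-R_{k-1})=b^2p_kd_k+(b^2p_k\zeta_k-b\xi_k)+\rO_\prec(h_k).
\end{equation}

\medskip\noindent{\bf Step 2. Summation.}
Let $n\le N$ and $0\le A\le V_n$, so that $A\le V_k$ for all $k\le n$. The variables $\chi_k(b^2p_k\zeta_k-b\xi_k)$ are martingale differences, and their $L^q$ norms are $\rO(h_k^{1/2})$ by \eqref{sizes}. By Lemma \ref{lem:conc}(ii) and \eqref{h}, their sum over $k\le n$ is $\rO_\prec(1)$. Hence, on the event $\Omega_n=\{\chi_1=\dots=\chi_n=1\}$,
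\begin{equation}\label{sum}
\tr A(R_n-\Pi)=\sum_{k\le n}b^2p_kd_k+\rO_\prec(1).
\end{equation}

\medskip\noindent{\bf Step 3. Closing the recursion.}
Take $A=v_nI$. Then $|p_k|\le(v_n/v_k)(\im g+|d_k|)$ by \eqref{ward2}, so \eqref{d} yields
\[
|b^2p_kd_k|\le v_nh_kN|d_k|+|bd_k|^2\le v_nh_ku_{k-1}+8h_k .
\]
Put $U_n=\sum_{k\le n}h_ku_{k-1}$. By \eqref{sum} and a union bound, with high probability the following holds for all $0\le n\le N$:
\begin{equation}\label{rec}
\text{if $\Omega_n$ occurs, then}\quad u_n\le U_n+B^{1/2}/v_n.
\end{equation}
Assume \eqref{rec}, and suppose that $\Omega_n$ occurs. For $1\le k\le n$ we apply \eqref{rec} to $u_{k-1}$ and use $v_k(1+h_k)=v_{k-1}$:
\[
v_kU_k=v_kU_{k-1}+v_kh_ku_{k-1}\le v_{k-1}U_{k-1}+B^{1/2}h_k.
\]
Summing over $k$ and applying \eqref{rec} again gives $v_nu_n\le B^{1/2}(2+\log N)\le B$. So $\Omega_{n+1}$ occurs if $n<N$. Since $\Omega_1$ always occurs, $\Omega_N$ holds with high probability.

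Finally, let $0\le A\le\im Z=V_N$. By \eqref{d} and \eqref{sizes}, $|b^2p_kd_k|\le4Bh_k$ on $\Omega_N$. The claim follows from \eqref{sum} with $n=N$ and from \eqref{h}.
\end{proof}

\subsection{The averaged law}

We increase the imaginary part of $z\Sigma^{-1}$ until Proposition \ref{prop} applies, and show that this costs only $\rO_\prec(B^2)$. Let $z\in\mathbf S_L$, and for $s\ge0$ put
\[
Z_s=z\Sigma^{-1}+\ii s,\qquad R(s)=(XX^*-Z_s)^{-1},\qquad \Gamma=\eta\Sigma^{-1},\qquad \gamma=\eta/\|\Sigma\|.
\]
Thus $\im Z_s=\Gamma+s\ge\gamma+s$.

\medskip\noindent{\bf Step 1. The value $s=0$.}
Take $b=-zm$, so that $\Pi(0)=(b-Z_0)^{-1}=-z^{-1}\Sigma(I+m\Sigma)^{-1}$, and let $g(0)=N^{-1}\tr\Pi(0)$. Equation \eqref{mp} says that $b=1/(1+g(0))$. Also $\im b\le0$, because $\rho$ is supported in $[0,\infty)$, so $\im g(0)>0$ by Lemma \ref{lem:ward}. Hence $g(0)$ solves \eqref{dyson} for $Z_0$.

The matrices $W$ and $\mathcal W$ have the same nonzero eigenvalues, so $\tr\Sigma^{-1}R(0)=\tr\mathcal G=Nm_W+(N-M)/z$. By \eqref{mp}, $\tr\Sigma^{-1}\Pi(0)=Nm+(N-M)/z$. Therefore
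\begin{equation}\label{target}
\tr\Gamma\big(R(0)-\Pi(0)\big)=N\eta\,(m_W-m).
\end{equation}

\medskip\noindent{\bf Step 2. Dependence on $s$.}
Let $g\in\mathbb C_+$ solve \eqref{dyson} for $Z_s$. The matrix $\Pi$ is a function of $\Sigma$, and the Ward identity reads
\[
N\im g=|b|^2\im g\,\|\Pi\|_F^2+J,\qquad J=\tr\Pi^*(\Gamma+s)\Pi=\tr\Pi(\Gamma+s)\Pi^*>0.
\]
Hence $|1-b^2N^{-1}\tr\Pi^2|\ge J/(N\im g)>0$. By the implicit function theorem, the solution extends smoothly to nearby $s$. Differentiation in $s$ gives
\[
\Pi'=\frac{\ii\,\Pi^2}{1-b^2N^{-1}\tr\Pi^2},\qquad R'=\ii R^2.
\]
For $0\le A\le\Gamma+s$, we have $|\tr A\Pi^2|\le J$ by Cauchy--Schwarz, and $|\tr AR^2|\le\im\tr R$ by \eqref{ward2}. So for both $H=\Pi$ and $H=R$,
\begin{equation}\label{der}
|\tr AH'(s)|\le\im\tr H(s).
\end{equation}
Take $A=\gamma+s$. Then $|g'|\le\im g/(\gamma+s)$, which keeps $g$ in a compact subset of $\mathbb C_+$ on bounded intervals. Thus $g(0)$ continues to a solution $g(s)$ for all $s\ge0$. The same choice of $A$ shows that $(\gamma+s)\im\tr H(s)$ is nondecreasing. Integrating \eqref{der} with $A=\Gamma$ therefore gives
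\begin{equation}\label{cost}
\big|\tr\Gamma\big(H(s)-H(0)\big)\big|\le(\gamma+s)\im\tr H(s)\,\log(1+s/\gamma).
\end{equation}

\medskip\noindent{\bf Step 3. Choice of $s$.}
Let $s$ be the smallest number in $[0,M]$ with $N(\gamma+s)\im g(s)\ge B^2$, and let $s=M$ if there is none. This choice is deterministic. We claim that
\begin{equation}\label{ats}
\tr A\big(R(s)-\Pi(s)\big)\prec B\qquad\text{for deterministic }0\le A\le\Gamma+s.
\end{equation}
If $s<M$, this is Proposition \ref{prop}. If $s=M$, then \eqref{ward1} gives $|g|\le1/N$, hence $|b|\le2$, and also $\|\Pi AR\|\le1/M$. In that case
\[
|\tr A(R-\Pi)|=|\tr\Pi AR(b-XX^*)|\le2+M^{-1}\tr XX^*\prec1.
\]

If $s=0$, then \eqref{target} and \eqref{ats} give $N\eta|m_W-m|\prec B$. If $s>0$, then $(\gamma+s)\im\tr\Pi(s)\le B^2$ by continuity, and \eqref{ats} with $A=\gamma+s$ gives $(\gamma+s)\im\tr R(s)\prec B^2$. The logarithm in \eqref{cost} is $\rO(\log N)$. Combining \eqref{target}, \eqref{cost} for $R$ and $\Pi$, and \eqref{ats} with $A=\Gamma$, we obtain $N\eta|m_W-m|\prec B^2$. This proves \eqref{avg} for every $L$.\qed

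\subsection{The entrywise law}

From now on $R=(XX^*-z\Sigma^{-1})^{-1}=\Sigma^{1/2}\mathcal G\Sigma^{1/2}$, and $R^{(j)}$ is the same matrix with $\x_j$ replaced by $0$. Put $\beta_j=(1+\x_j^*R^{(j)}\x_j)^{-1}$. Formula \eqref{sm} and the identity $zG=X^*RX-I$ give
\begin{equation}\label{ids}
R\x_j=\beta_jR^{(j)}\x_j,\qquad zG_{jj}=-\beta_j,\qquad zG_{ij}=\x_i^*R\x_j=\beta_i\x_i^*R^{(i)}\x_j\quad(i\ne j).
\end{equation}
Since $\im(z\mathcal G)=\eta\,\mathcal G\mathcal W\mathcal G^*$, we also have the sum rule
\begin{equation}\label{rule}
\sum_{j}|zG_{jj}|^2\|R^{(j)}\x_j\|^2=\|RX\|_F^2=\eta^{-1}\im\tr(zR).
\end{equation}
The control parameters are
\[
r_j=\frac{\|R^{(j)}\|_F}N,\qquad r=\max_jr_j,\qquad P=r\max_j|\beta_j|,\qquad \Psi=\sqrt{\frac{\im m}{N\eta}}.
\]

\begin{lemma}\label{lem:improve}
Fix any $L$. Suppose that $N\eta\im m\ge B^4$ and $P\prec B^{-1}$, uniformly on a subset of $\mathbf S_L$. Then $P\prec B^{-2}$ and $\Lambda\prec\Psi$, uniformly on that subset.
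\end{lemma}

\begin{proof}
The first hypothesis gives $(N\eta)^{-1}\le\Psi\le B^{-2}\im m$. By \eqref{sm} and Lemma \ref{lem:conc}(i),
\[
\frac1N\|R-R^{(j)}\|_1=\frac{|\beta_j|}N\|R^{(j)}\x_j\|\,\|(R^{(j)})^*\x_j\|\prec Pr\prec B^{-1}r.
\]
This has two consequences. First, $r\le2\min_jr_j$ with high probability. Second, by Lemma \ref{lem:conc}(i) again, $\beta_j^{-1}=1+N^{-1}\tr R+\rO_\prec(r)$. Put $w=-z(1+N^{-1}\tr R)$. Multiplying by $\beta_j$, and then averaging over $j$, we find
\begin{equation}\label{diag}
wG_{jj}=1+\rO_\prec(P),\qquad wm_W=1+\rO_\prec(P).
\end{equation}
By \eqref{avg}, $m_W-m\prec B^{-4}\im m$. So with high probability $|m_W|$ and all $|G_{jj}|$ lie between $|m|/2$ and $2|m|$, and \eqref{diag} yields
\begin{equation}\label{diag2}
G_{jj}-m\prec|m|P+\frac1{N\eta},\qquad |m|^2|\im w|\prec\im m+|m|P.
\end{equation}

We next show that $|m|P\prec\Psi$. Define
\[
f_j=\frac{|z||m|^2r_j}{\Psi},\qquad f=\max_jf_j,\qquad Y_j=\frac{|z|^2|m|^4}{N\Psi^2}\|R^{(j)}\x_j\|^2.
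\]
Then $|m|P\prec\Psi f$. Moreover, $f_j$ is independent of $\x_j$, and $\E_jY_j=f_j^2$. The right side of \eqref{rule} is at most $N|\im w|/\eta$. Hence, by \eqref{diag2} and $\Psi\le\im m$,
\[
\frac1N\sum_jY_j\prec\frac{|m|^2|\im w|}{\im m}\prec1+f.
\]
The bounds $\|R^{(j)}\|\le\|\Sigma\|/\eta$ and $|m|^2\le\im m/\eta\le\eta^{-2}$ give $f\le N^C$ and $Y_j\le N^C\|\x_j\|^2$ deterministically. So the exceptional events are negligible in expectations, and for fixed $q\ge2$ and $\epsilon>0$,
\[
\E f^q\le\frac{2^q}N\sum_j\E f_j^q+1
=\frac{2^q}N\sum_j\E\big[f_j^{q-2}Y_j\big]+1
\le N^\epsilon\,\E\big[f^{q-2}(1+f)\big]+2.
\]
H\"older's inequality gives $\|f\|_{L^q}\le4N^\epsilon$, and so $f\prec1$. Thus $P\prec\Psi/|m|\le B^{-2}$, and $G_{jj}-m\prec\Psi$ by \eqref{diag2}.

Finally, let $i\ne j$. From $R^{(i)}=R+R^{(i)}\x_i\x_i^*R$ and \eqref{ids},
\[
R^{(i)}\x_j=-zG_{jj}R^{(j)}\x_j+zG_{ij}R^{(i)}\x_i .
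\]
The left side is independent of $\x_i$. Hence \eqref{ids} and Lemma \ref{lem:conc}(i) give
\[
|zG_{ij}|\prec|\beta_i|N^{-1/2}\|R^{(i)}\x_j\|\prec P\big(|zG_{jj}|+|zG_{ij}|\big).
\]
Since $P\prec B^{-2}$, the last term can be absorbed, and $G_{ij}\prec P|m|\prec\Psi$.
\end{proof}

\begin{proof}[Proof of \eqref{ent}]
Fix $E$ with $|E|\le N^L$. We first check that $\eta^2P(E+\ii\eta)$ is nondecreasing in $\eta$. Each of $G_{jj}$ and $R^{(j)}$ has the form $H(z)=\sum_\alpha(\lambda_\alpha-z)^{-1}\mathbf c_\alpha\mathbf c_\alpha^*$, with real $\lambda_\alpha$ and vectors $\mathbf c_\alpha$. The quantity
\[
\Big\|\sum_\alpha t_\alpha\mathbf c_\alpha\mathbf c_\alpha^*\Big\|_F^2=\sum_{\alpha,\alpha'}t_\alpha\bar t_{\alpha'}|\mathbf c_\alpha^*\mathbf c_{\alpha'}|^2
\]
does not decrease when every $t_\alpha$ is replaced by $|t_\alpha|$. With $t_\alpha=(\lambda_\alpha-z)^{-2}$, this gives $\|\partial_\eta H\|_F\le\|\im H\|_F/\eta\le\|H\|_F/\eta$. So $\eta\|H\|_F$ is nondecreasing, and the same follows for $\eta^2P=|z|\cdot\eta r\cdot\eta\max_j|G_{jj}|$. Recall also that $\eta\im m$ and $\eta\im G_{jj}$ are nondecreasing, as for any Stieltjes transform.

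Let $\eta_0=N^{L'}$, with a large constant $L'>L$. At $z=E+\ii\eta_0$, the trivial resolvent bounds give $P\le|z|\sqrt M\|\Sigma\|/(N\eta_0^2)\le B^{-2}$. At the same point, \eqref{mp} gives $1/m=-z+\rO(\phi\|\Sigma\|)$, so that $N\eta_0\im m\ge N/2\ge B^4$. Let $\eta_*$ be the smallest $\eta\in[N^{-L},\eta_0]$ with $N\eta\im m(E+\ii\eta)\ge B^4$. This inequality then holds on all of $[\eta_*,\eta_0]$.

Suppose that $P\prec B^{-2}$ at some height $\eta_1\in[\eta_*,\eta_0]$. By monotonicity, $P\prec B^{-1}$ for $\max\{\eta_*,B^{-1/2}\eta_1\}\le\eta\le\eta_1$. Lemma \ref{lem:improve}, used on $\mathbf S_{L'}$, restores $P\prec B^{-2}$ on this range and gives $\Lambda\prec\Psi$ there. Starting from $\eta_0$, we reach $\eta_*$ in at most $\lceil2(L+L')/\delta\rceil$ steps. This number does not depend on $N$ or $E$, so $\Lambda\prec\Psi$ uniformly for $\eta_*\le\eta\le\eta_0$.

It remains to treat $N^{-L}\le\eta<\eta_*$. In this case $N\eta_*\im m(z_*)=B^4$ at $z_*=E+\ii\eta_*$. Hence $\Lambda(z_*)$ and $\max_l\im G_{ll}(z_*)$ are both $\rO_\prec(B^4/(N\eta_*))$. For $0<t\le\eta_*$, Cauchy--Schwarz and the Ward identity give
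\[
|\partial_tG_{ij}(E+\ii t)|\le\frac1t\max_l\im G_{ll}(E+\ii t)\le\frac{\eta_*}{t^2}\max_l\im G_{ll}(z_*).
\]
Likewise $|\partial_tm(E+\ii t)|\le\eta_*t^{-2}\im m(z_*)$. Integrating from $\eta$ to $\eta_*$ yields $\Lambda(E+\ii\eta)\prec B^4/(N\eta)$. This proves \eqref{ent}, and with it Theorem \ref{thm}.
\end{proof}

\end{document}
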